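# Idle Without a Barrier: Throughput Collapse and Throughput Guarantees for Federated Asynchronous Simultaneous Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning removes the synchronization barrier so that clients spend less time idle. FedAST applies this idea to several models at once: each task keeps a window of outstanding training requests, which $N$ shared clients serve first-come-first-served. We study the update rates this produces for fixed windows and independent, light-tailed service times that depend on both the client and the task. We show that removing the barrier can slow training by a factor arbitrarily close to $N$. On an explicit $N$-task instance with square-root speed-aware client selection, at most $1+\varepsilon$ clients are busy on average, for every choice of windows. Synchronous training with the same selection rule and large windows keeps almost all $N$ busy. In contrast, if all tasks sample clients from the same distribution, polynomially large windows give near-optimal rates for every matrix of mean service times. Under uniform selection, the slowdown relative to synchronous training is at most logarithmic at every window size.

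## 1 Introduction

In federated simultaneous training, one pool of clients trains models for several unrelated tasks [Bhuyan et al., 2022]. A synchronous round then ends only when the slowest client of the slowest task has finished. Askin et al. [2024] proposed FedAST to avoid this wait. It keeps $R_m$ requests of task $m$ outstanding, replaces each completed request at once, and lets requests queue at the clients. The numbers $R_m$, which we call *windows*, are its means of dividing the clients among the tasks.

Their convergence theorem counts updates, and their wall-clock calculation assumes that no request ever waits in a queue. Yet the queues are where the tasks compete. This leaves the premise of the method unexamined:

> *When tasks share client queues, does removing the barrier keep the clients busy, and do the windows control each task's progress?*

**Why Several Tasks Are Different.** With one task, the request network is monotone: finishing a request earlier never delays later completions. With several tasks, an early completion lets one task move ahead of another. Moreover, a device can be fast on one architecture and slow on another. The resulting network has in general neither monotonicity nor a product-form stationary distribution.

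**Speed-Aware Client Selection.** FedAST samples clients uniformly, and its authors propose selection based on computing power as future work. If speeds depend on the task, such a rule gives each task its own sampling distribution. We show that this can remove essentially all parallelism.

**Our Contributions.** All results concern first-come-first-served (FCFS) clients with independent, light-tailed service times. Windows are fixed unless stated otherwise, and $R=\sum_mR_m$.

- **Collapse (Theorem 1).** For every $N\ge2$ and $\varepsilon\in(0,1)$ we give an instance on which speed-aware FedAST keeps at most $1+\varepsilon$ clients busy, whatever the windows. With large windows, the synchronous protocol is at least $N/(1+\varepsilon)^2$ times faster.
- **Optimal rates under task-blind selection (Theorem 2).** If the tasks share one sampling distribution and the windows are polynomially large, the update rates are nearly proportional to the windows and nearly saturate the bottleneck client. The error bound does not depend on the mean service times.
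- **A guarantee at every load (Theorem 3).** If selection probabilities are within a constant factor of uniform, every task runs within a factor $O(\log(NR))$ of its synchronous rate.

We also show that a change of queue order prevents the collapse (Proposition 1).

**Related Work.** FedAST builds on buffered aggregation [Nguyen et al., 2022] and on uniform reassignment of requests [Koloskova et al., 2022]. The closest analyses treat client queues as closed Jackson-type networks [Leconte et al., 2024; Alahyane et al., 2025, 2026]. They train one model and rely on product form. Mahran et al. [2026] note that uniform reassignment is limited by the slowest worker, which is the one-task case of the bottleneck in Theorem 2.

In queueing theory, bottleneck limits are known for single-class closed networks [Chen and Mandelbaum, 1991] and for multiclass product-form networks [Anselmi et al., 2013]. Open FCFS networks are stable under the usual load condition when mean service times depend only on the station [Bramson, 1996]. Kompalli and Mazumdar [2010] study open Markovian networks with class-independent routing. With class-dependent service times, FCFS networks can fluctuate wildly [Whitt, 1993] or be unstable [Bramson, 1994]. Badly behaved closed networks [Harrison and Nguyen, 1995] and networks with several stable points [Antunes et al., 2008] are also known.

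Theorem 1 belongs to this last tradition. What distinguishes it is that routing is independent and random, the loss is the largest possible, and the bound holds in steady state for every population. We know of no earlier counterpart of Theorems 2 and 3 for arbitrary class- and station-dependent service times.

## 2 Problem Formulation

**Notations.** Intervals of request indices contain only integers. The letter $c$ denotes a positive absolute constant that may change between occurrences.

There are $N\ge2$ clients and $M$ tasks. A *request* is one call of local training and returns one update. A request of task $m$ goes to client $i$ with probability $p_{m,i}>0$. It then needs a random service time whose law depends on $(m,i)$ and has mean $h_{m,i}>0$. The client and the service time together form the request's *mark*. Selection is *task-blind* if $p_{m,i}=p_i$ for all $m$.

Task $m$ has window $R_m\ge1$, and $R_{\min}=\min_mR_m$. A *batch* consists of $R_m$ requests of each task $m$. Define

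$$\bar h_m=\sum_ip_{m,i}h_{m,i},\qquad C_i=\sum_mR_mp_{m,i}h_{m,i},\qquad C=\max_iC_i .$$

Thus $C_i$ is the expected work that a batch sends to client $i$. By the law of large numbers, any schedule needs time at least $(1-o(1))kC$ to serve $k$ batches.

Let $D_m(t)$ count the updates of task $m$ returned by time $t$. We write $\underline\lambda_m$ and $\overline\lambda_m$ for the lower and upper limits of $D_m(t)/t$, and $\lambda_m$ when they agree. A convergence theorem says how many updates a task needs, and these rates convert that number into time.

## 3 Algorithm Description

**Asynchronous Training.** Buffer sizes and learning rates do not affect the timing of FedAST. With static windows, its requests evolve as follows.

1. At time $0$ the server issues one batch, in any order.
2. Each client serves its requests one at a time, in FCFS order, without idling.
3. When a request of task $m$ completes, the server immediately issues another request of task $m$ with a fresh mark.

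Simultaneous completions are handled one at a time in a fixed order.

**Synchronous Training.** The baseline issues a batch, waits for all of it, and repeats. It uses the same selection probabilities, so the barrier is the only difference. Its rate for task $m$ is $R_m/T_{\rm sync}$, where

$$T_{\rm sync}=\mathbb E\max_i\{\text{work that a batch sends to client }i\}\ \ge\ \max\{C,\bar h_1,\dots,\bar h_M\}.$$

**The Square-Root Rule.** An update from client $i$ can be debiased with the weight $1/(Np_{m,i})$. If all clients' updates have equal second moments, the weighted update has second moment proportional to $\sum_i1/p_{m,i}$. By Cauchy–Schwarz, the product of this quantity and the mean cost $\bar h_m$ is minimized by

$$p_{m,i}\propto h_{m,i}^{-1/2}.\tag{1}$$

Rules of this form appear in single-model client sampling [Luo et al., 2022].

## 4 Throughput Analysis

**Assumption 1 (Independent Marks).** Marks are independent, and identically distributed within each task.

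**Assumption 2 (Light Tails).** For some $\kappa\ge2$, every service time $S$ of task $m$ at client $i$ satisfies $\mathbb E\exp(S/(\kappa h_{m,i}))\le2$.

Deterministic and exponential times satisfy Assumption 2 with $\kappa=2$. So do the shifted exponentials in the experiments of Askin et al.

**Theorem 1 (Collapse under speed-aware selection).** *There is an absolute constant $c_0>0$ with the following property. Let $M=N\ge2$, $\varepsilon\in(0,1)$ and $0<\alpha\le c_0(\varepsilon/N)^3$. Suppose Assumption 1 holds, service times are exponential with $h_{m,m}=1$ and $h_{m,i}=\alpha^2$ for $i\ne m$, and selection follows (1). Write $\bar h$ for the common value of the $\bar h_m$.*

*(a) For all fixed windows $R_m\ge0$ with $R\ge1$, and from every initial state, FedAST satisfies almost surely*

$$\sum_m\lambda_m\le\frac{1+\varepsilon}{\bar h}.$$

*Equivalently, the time-average number of busy clients is at most $1+\varepsilon$.*

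*(b) If $R_1=\dots=R_N\ge2N/(\varepsilon^2\bar h)$, the synchronous protocol has total rate at least $N/((1+\varepsilon)\bar h)$.*

**Proof.** See Appendix A.

A system with a single outstanding request already has rate $1/\bar h$. On this instance, therefore, concurrency gives essentially no speedup. The loss is the largest possible, since FedAST always keeps one client busy and no schedule keeps more than $N$ busy.

The mechanism is as follows. Suppose task 1 builds a backlog at its slow client. The other tasks are fast there, so they visit often and get stuck. They then rarely reach their own slow clients, so task 1 meets no delay elsewhere and quickly refills its backlog. The proof shows that states without a large backlog carry almost no stationary probability.

**Theorem 2 (Optimal rates under task-blind selection).** *Suppose Assumptions 1 and 2 hold, selection is task-blind, and $R\ge2$. Let $p=\min_ip_i$ and, for a sufficiently large absolute constant $c_1$,*

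$$\delta=c_1\,\frac{N\ln R}{p}\left(\frac{\kappa^2\ln R}{pR_{\min}}\right)^{1/4}.$$

*If $\delta<1$, then almost surely, for every task $m$,*

$$(1-\delta)\frac{R_m}{C}\le\underline\lambda_m\le\overline\lambda_m\le(1+\delta)\frac{R_m}{C}.$$

**Proof.** See Appendix B.

For uniform selection, Theorem 2 needs windows of order $N^9$ up to logarithms, far above those used in practice. The next theorem has no such restriction.

**Theorem 3 (A guarantee at every load).** *Suppose Assumptions 1 and 2 hold and $1/(\rho N)\le p_{m,i}\le\rho/N$ for all $m,i$. For all windows $R_m\ge1$, almost surely, for every task $m$,*

$$\underline\lambda_m\ge\frac{1}{c\,\rho^3\kappa^2\ln(\rho NR)}\cdot\frac{R_m}{T_{\rm sync}} .$$

**Proof.** See Appendix B.

FedAST as published has $\rho=1$. Some polynomial dependence on $\rho$ is necessary, because Theorem 1 gives a slowdown of $\Omega(N)$ with $\rho=1/\alpha=O(N^3)$ and $R$ polynomial in $N$.

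**Comparison with the Queue-Free Calculation.** Without queues, task $m$ would run at rate $R_m/\bar h_m$, whatever the other tasks do. In the regime of Theorem 2, all tasks instead have nearly the same mean round-trip time $C$, however different their models are. The windows divide the *updates* among the tasks, rather than the client time.

**Corollary 1 (Training time).**

*(a) In the setting of Theorem 2, suppose task $m$ needs $kR_m$ updates. As $k\to\infty$, FedAST almost surely finishes within time $(1+o(1))kC/(1-\delta)$. Any schedule serving the same $k$ batches needs time at least $(1-o(1))kC$.*

*(b) In the setting of Theorem 1, suppose every task needs $U$ updates. Allow the server to change the windows at a bounded number of stopping times, with $R$ bounded, for example to retire finished tasks. With probability tending to one as $U\to\infty$, FedAST needs time at least $NU\bar h/(1+2\varepsilon)$, while the protocol of Theorem 1(b) needs at most $(1+2\varepsilon)U\bar h$.*

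**Proof.** Part (a) follows from Theorem 2 and the capacity bound of Section 2. For (b), consider a phase with fixed windows. By Theorem 1(a), $\sup_t[\sum_mD_m(t)-(1+\frac32\varepsilon)t/\bar h]$ is almost surely finite. There are boundedly many phases and finitely many possible starting states, so the sum of these suprema is bounded in probability. This gives the lower bound. The upper bound follows from Theorem 1(b). ∎

**Design of the Client Queue.** The collapse can be prevented without restoring the barrier, and without keeping more than one partly trained model at a client.

**Proposition 1.** *Give the $k$-th request of task $m$ the label $\lceil k/R_m\rceil$. Let each client always work on its oldest request of smallest label. An interrupted request is later restarted from scratch, with the same service time. Under Assumption 1, $\underline\lambda_m\ge R_m/T_{\rm sync}$ almost surely, for any selection probabilities.*

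**Proof.** Once all requests with labels at most $k$ are complete, all requests with label $k+1$ have been issued. They finish within the duration of one synchronous round on their marks. These durations are i.i.d. with mean $T_{\rm sync}$. ∎

## 5 Conclusion

Whether asynchronous simultaneous training uses its clients well depends on how it samples them. With light-tailed service times and large fixed windows, task-blind sampling attains the capacity of that sampling rule, whatever the mean service times. Task-specific sampling with FCFS queues can leave all but about one client idle.

Our comparisons hold the selection rule fixed and count updates. They do not quantify the effect of staleness on the number of updates needed, and they do not cover FedAST's periodic reallocation. It remains open whether the logarithm in Theorem 3 is necessary and how small the windows in Theorem 2 can be.

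## References

- A. Alahyane, C. Comte, M. Jonckheere, É. Moulines. Optimizing asynchronous federated learning: a delicate trade-off between model-parameter staleness and update frequency. arXiv:2502.08206, 2025.
- A. Alahyane, C. Comte, M. Jonckheere. Optimization trade-offs in asynchronous federated learning: a stochastic networks approach. arXiv:2603.26231, 2026.
- J. Anselmi, B. D'Auria, N. Walton. Closed queueing networks under congestion: non-bottleneck independence and bottleneck convergence. *Math. Oper. Res.*, 2013.
- N. Antunes, C. Fricker, P. Robert, D. Tibi. Stochastic networks with multiple stable points. *Ann. Probab.*, 2008.
- B. Askin, P. Sharma, C. Joe-Wong, G. Joshi. FedAST: federated asynchronous simultaneous training. *UAI*, 2024.
- N. Bhuyan, S. Moharir, G. Joshi. Multi-model federated learning with provable guarantees. *VALUETOOLS*, 2022.
- M. Bramson. Instability of FIFO queueing networks. *Ann. Appl. Probab.*, 1994.
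- M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems*, 1996.
- H. Chen, A. Mandelbaum. Discrete flow networks: bottleneck analysis and fluid approximations. *Math. Oper. Res.*, 1991.
- J. M. Harrison, V. Nguyen. Some badly behaved closed queueing networks. In *Stochastic Networks*, 1995.
- A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
- S. Kompalli, R. Mazumdar. A note on the stability of multiclass Markovian queueing networks. arXiv:1006.4387, 2010.
- S. Kumar, P. R. Kumar. Performance bounds for queueing networks and scheduling policies. *IEEE Trans. Autom. Control*, 1994.
- L. Leconte, M. Jonckheere, S. Samsonov, É. Moulines. Queuing dynamics of asynchronous federated learning. arXiv:2405.00017, 2024.
- R. Łochowski. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift. *Stoch. Process. Appl.*, 2011.
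- B. Luo, W. Xiao, S. Wang, J. Huang, L. Tassiulas. Tackling system and statistical heterogeneity for federated learning with adaptive client sampling. *INFOCOM*, 2022.
- A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD. arXiv:2605.13434, 2026.
- J. Nguyen et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.
- W. Whitt. Large fluctuations in a deterministic multiclass network of queues. *Management Science*, 1993.

## Appendix A: Proof of the Collapse Theorem

### A.1 Notations and Definitions

Put $Z=N-1+\alpha$. Then $p_{m,m}=\alpha/Z$, $p_{m,i}=1/Z$ for $i\ne m$, and $\bar h=\alpha(1+(N-1)\alpha)/Z$.

A request of task $i$ at client $i$ is *slow*, and all other requests are *fast*. Let $Y_i$ be the number of slow requests at client $i$, and $Y=\sum_iY_i$. Let $K$ be the number of clients currently serving a slow request. The ordered lists of tasks at the clients form a finite continuous-time Markov chain.

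By symmetry, assume that $r=R_1$ is the largest window, so $R\le Nr$. Set

$$\sigma=\sqrt\alpha R,\qquad \mu=N\sqrt\alpha\ln(1/\alpha).$$

Lemmas 1–3 assume $\sigma\ge2$, in which case

$$r\ge2\sqrt{N/(c_0\varepsilon)},\qquad\sigma\ln(1/\alpha)\le\mu r,\qquad N\alpha R\le\mu\sigma\le\mu^2r.\tag{2}$$

By decreasing $c_0$ we may make $\mu$ and $1/r$ smaller than any given absolute constant. Define the sets of states

$$\mathcal S=\{Y\le\sigma\},\qquad\mathcal G=\{Y_1\ge r/2,\ Y-Y_1\le r/200\}.$$

A *token* is a request together with its successive replacements. A *generation* starts at a stopping time at which client 1 is nonempty. It ends when client 1 has completed all the requests it held at the start and the last replacement has been issued. By memorylessness, we may draw all remaining service times afresh at the start. Let $E_1,\dots,E_{Y_1}$ be those of the slow requests at client 1, in queue order.

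Every request other than a slow request at client 1 is called *background*. The *prefix* of task $m$ is its sequence of future marks, up to and including the $R_m$-th mark addressed to client 1. Let $Q$ be the total service time of the background requests that are present at the start or belong to a prefix. Let $Y'$ count the slow marks in the prefixes of the tasks $m\ne1$. The pair $(Q,Y')$ is independent of the $E_j$.

### A.2 Intermediate Lemmas

**Lemma 1 (One generation).** *With $Y,Y_1$ evaluated at the start,*

$$\mathbb Ee^{Q/2}\le2^{Y-Y_1}e^{3N\alpha R},\qquad\mathbb P(Y'>r/200)\le e^{-r/400}.$$

*During the generation, a token of task 1 is never away from client 1 for a period longer than $Q$, and a token that arrives at client 1 stays there until the end. If the generation lasts longer than $Q$, then $Y-Y_1\le Y'$ at its end.*

**Lemma 2 (Persistence).** *From any state in $\mathcal G$, with probability at least $1/2$ the chain avoids $\mathcal S$ for time $t_*=re^{r/500}/200$.*

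**Lemma 3 (Capture).** *From any state in $\mathcal S$, the chain reaches $\mathcal G$ within time $r$ with probability at least $q=e^{-c\mu r}$.*

### A.3 Proof of Theorem 1

Almost surely the chain enters a closed class, and its time averages converge to those of that class's stationary law $\pi$. It suffices to bound the rates under each such $\pi$.

*Step 1: a large backlog excludes parallel work.* We use a quadratic test function, in the manner of Kumar and Kumar [1994]. Let $\Phi=\sum_{i<j}Y_iY_j$, and split each transition into a completion followed by an issue.

A client $i$ that is serving a slow request lowers $\Phi$ by $Y-Y_i$ at rate $1$. So the mean rate of decrease is at least $\mathbb E_\pi[(K-1)_+Y]$.

Issuing a request of task $m$ raises $\Phi$ by $\alpha(Y-Y_m)/Z$ in expectation. The same request has expected waiting time at least $(Y-Y_m)/Z$, because it joins each client $j\ne m$ with probability $1/Z$. So the mean rate of increase is at most $\alpha\sum_m\lambda_m\times(\text{mean sojourn time of task }m)$. By Little's law this equals $\alpha R$.

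The two rates balance, so $\mathbb E_\pi[(K-1)_+Y]\le\alpha R$. Splitting according to whether $Y>\sigma$ gives

$$\mathbb E_\pi K\le1+\sqrt\alpha+N\,\pi(K\ge2,\ Y\le\sigma).\tag{3}$$

If $\sigma<2$, the last term is zero because $K\le Y$.

*Step 2: small backlogs are rare.* Suppose $\sigma\ge2$. Let $u$ be the maximum, over starting states, of the expected time spent in $\mathcal S$ during $[0,t_*]$. By Lemmas 2 and 3, a chain started in $\mathcal S$ avoids $\mathcal S$ during $[r,t_*]$ with probability at least $q/2$. The strong Markov property gives $u\le r+(1-q/2)u$, so $u\le2r/q$. By stationarity and (2), for small $c_0$,

$$\pi(\mathcal S)\le u/t_*\le400e^{(c\mu-1/500)r}\le400e^{-r/1000}\le\varepsilon/(4N).$$

*Step 3: the rates.* Slow requests are issued at rate $(\alpha/Z)\sum_m\lambda_m$ and completed at rate $\mathbb E_\pi K$. By (3),

$$\bar h\sum_m\lambda_m=(1+(N-1)\alpha)\,\mathbb E_\pi K\le(1+N\alpha)(1+\sqrt\alpha+\varepsilon/4)\le1+\varepsilon .$$

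The left side is the mean number of busy clients. This proves (a).

For (b), the work that a batch sends to any one client has mean $C=R_1\bar h$ and variance at most $2C$. Hence $T_{\rm sync}\le C+\sqrt{2NC}\le(1+\varepsilon)R_1\bar h$. ∎

### A.4 Proofs of Intermediate Lemmas

*Proof of Lemma 1.* By FCFS, a request newly sent to client 1 stays until the generation ends. Once $R_m$ such requests of task $m$ have been issued, that task issues no more. So only marks in the prefixes are used.

While a token of task 1 is at another client, that client is serving background requests, whose total service time is at most $Q$. This bounds the token's absence. Likewise, all requests initially at clients other than 1 finish within time $Q$, which gives the last claim.

Cut the prefix of task $m$ into $R_m$ independent cycles, each ending with a mark addressed to client 1. A fast service time has $f:=\mathbb Ee^{S/2}\le1+\alpha^2$, and a slow one has $\mathbb Ee^{S/2}=2$. Summing a geometric series shows that one cycle contributes to $\mathbb Ee^{Q/2}$ the factor

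$$\frac{f}{1-\alpha-(N-2)(f-1)}\quad(m\ne1),\qquad\frac{\alpha}{\alpha-(N-1)(f-1)}\quad(m=1).$$

Both are at most $e^{2N\alpha}$. The background requests present at the start contribute at most $2^{Y-Y_1}f^R$. This proves the first bound.

The number of slow marks in a cycle of a task $m\ne1$ is geometric with ratio $\alpha/(1+\alpha)$. Hence $\mathbb E2^{Y'}\le(1-\alpha)^{-R}\le e^{2\mu^2r}$, and Markov's inequality gives the second bound. ∎

*Proof of Lemma 2.* Start a generation in $\mathcal G$ and put $k=\lceil r/8\rceil$. Call it successful if $Q\le r/50$, $Y'\le r/200$, and every $k$ consecutive $E_j$ sum to more than $r/50$. By Lemma 1 and $\mathbb Ee^{-E_j}=1/2$, the failure probability is at most

$$2^{r/200}e^{3\mu^2r-r/100}+e^{-r/400}+re^{r/50}2^{-r/8}\le e^{-r/500}.$$

A successful generation lasts longer than $r/50\ge Q$. Consider the tokens of task 1 that began at client 1. Any that are absent at time $t$ left during $[t-Q,t]$, so at most $k$ are absent. Thus $Y_1\ge r/2-k\ge r/4>\sigma$ throughout.

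By the end, all other tokens of task 1 have arrived at client 1. So $Y_1\ge r-k\ge r/2$ and $Y-Y_1\le r/200$, and the state is again in $\mathcal G$. With probability at least $1/2$, the first $\lfloor e^{r/500}/2\rfloor$ generations all succeed. Together they last at least $t_*$. ∎

*Proof of Lemma 3.* We first reach a state with $Y_1\ge1$ and $Y\le3\sigma$. If $Y_1\ge1$ already, there is nothing to do. Otherwise choose a request of task 1, held by some client $i\ne1$, and condition on three independent events:

- Each slow request ahead of it needs at most $\alpha^2$ time.
- It and the fast requests ahead of it need at most $2\alpha^2R$ time in total.
- The next mark of task 1 is addressed to client 1.

Their joint probability is at least $(\alpha^2/2)^\sigma\alpha/(2N)$. On them, the first completion of task 1 occurs by time $3\alpha^2R$.

Before that completion, client $i$ completes at most $R$ requests. Every other client completes requests at rate at most $\alpha^{-2}$, which gives at most $3NR$ more in expectation. Each of these completions creates a slow request with probability at most $\alpha$. So the expected number created is at most $4N\alpha R\le\sigma/2$, and with probability at least $1/2$ at most $\sigma$ are created. In that case the completion of task 1 leaves $Y_1=1$ and $Y\le2\sigma+1\le3\sigma$.

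Now start a generation. Lemma 1 and (2) give $\mathbb Ee^{Q/2}\le e^{3\sigma}$. By Markov's inequality and Lemma 1, with probability at least $0.7$,

$$Q\le10\sigma,\qquad Y'\le r/200,\qquad\sum_{j\ge2}E_j\le12\sigma .$$

Independently, $E_1\in(10\sigma,11\sigma]$ with probability at least $0.8e^{-10\sigma}$. On these events the generation lasts longer than $Q$ and at most $33\sigma$. All tokens of task 1 that began away from client 1 are there at the end. Hence $Y_1\ge r-3\sigma\ge r/2$ and $Y-Y_1\le r/200$.

The total time is at most $3\alpha^2R+33\sigma\le r$. The total probability is at least $\alpha^{c\sigma}$, which is at least $e^{-c\mu r}$ by (2). ∎

## Appendix B: Proofs of the Throughput Guarantees

### B.1 Notations and Definitions

Number the requests in order of issue. The marks of the requests up to $n$ determine their completion times and the task of request $n+1$.

After the initial batch, we cut the sequence into *blocks* at stopping indices. We analyze one block conditionally on all earlier marks, so that the unused marks are fresh. Its requests are renumbered $1,\dots,n_1$, and earlier requests have indices at most $0$. We use the following notation.

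- $\tau(n)$ is the issue time of request $n$. *State $n$* is the configuration just after that issue.
- $\Theta(n)$ is the time at which all requests up to $n$ are complete.
- $a_m(n)$ is the number of requests of task $m$ in $(0,n]$, divided by $R_m$.
- $g_i(n)=n$ if client $i$ is empty in state $n$. Otherwise $g_i(n)+1$ is the index of its oldest request.
- $g(n)=\min_ig_i(n)$, and $n_0$ is the first $n$ with $g(n)\ge0$.

Each $g_i$ is nondecreasing, $g(n)<n$, and $\tau(n_0)=\Theta(0)$. In state $n$, client $i$ holds exactly those requests in $(g_i(n),n]$ that were sent to it.

The *cost* of the block is $\Theta(n_1)-\Theta(0)$. It is at most the block's total service time, because the oldest outstanding request is always in service.

A *selection of $k$ pairs* is an integer sequence $z_1\le\dots\le z_{2k}$ in $[0,n_1]$. Its *gain* for a function $H$ is $G(z)=\sum_j(-1)^jH(z_j)$.

### B.2 Intermediate Lemmas

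**Lemma 4 (Concentration).** *Let $S\ge0$ have mean $h$ and satisfy $\mathbb Ee^{S/(\kappa h)}\le2$. Then $\mathbb ES^2\le2\kappa^2h^2$, and*

$$\mathbb Ee^{\theta S}\le1+\theta h+\theta^2\kappa^2h^2\qquad\text{for }|\theta|\le1/(\kappa h).$$

*Let $\xi_1,\dots,\xi_\ell$ be independent, each a copy of $S$ with probability $p'$ and zero otherwise. For $\eta\in(0,1]$ and $L>0$,*

$$\mathbb P\Big(\Big|\sum_k\xi_k-p'h\ell\Big|>\eta p'h\ell+\kappa^2hL/\eta\Big)\le2e^{-L}.$$

Since $\kappa\ge2$, the lemma also applies to counts, with $S\equiv1$.

**Lemma 5 (From blocks to rates).** *Suppose blocks have bounded length. Suppose that, conditionally on the past, each block's cost has uniformly bounded second moment, $\mathbb Ea_m(n_1)\ge1$, and $\mathbb E[\mathrm{cost}]\le W\,\mathbb Ea_m(n_1)$. Then $\underline\lambda_m\ge R_m/W$ almost surely.*

The next lemma is deterministic and is the core of Theorem 2. It says that a client cannot often pass from being empty to holding the oldest request while a harmonic function keeps oscillating.

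**Lemma 6 (Oscillation).** *Let $p=\min_jp_j$, $B=2/p$ and $X\ge1/p^2$. Let $H:[0,n_1]\to[0,B]$ be monotone on $[0,n_0)$ and satisfy*

$$H(n)=\sum_jp_jH(g_j(n))\qquad(n_0\le n\le n_1).$$

*Suppose $|G(z)|\le2X+k/8$ for every selection of $k$ pairs. Fix a client $i$ and indices $n_0\le s_1<t_1<\dots<s_J<t_J\le n_1$ with $g_i(s_l)=s_l$ and $g_i(t_l)=g(t_l)$. Let $d_l$ be the maximum minus the minimum of $H$ on $I_l=[g(t_l),t_l]$. Then:*

*(i) on $[g(t_l),n_1]$, $H$ stays between its minimum and its maximum on $I_l$;*

*(ii) if $d_J\ge1/2$, then $Jd_J\le56\sqrt X/p$.*

### B.3 Proofs of Main Statements

#### Proof of Theorem 2

Set

$$X=\Big\lfloor\sqrt{pR_{\min}/(10^5\kappa^2\ln R)}\Big\rfloor,\qquad\eta=\frac1{100X},\qquad B=\frac2p .$$

For large $c_1$, the condition $\delta<1$ implies $X\ge16/p^2$. End the block at the first $n_1$ with $\max_ma_m(n_1)=X$.

*Step 1: a good event.* Apply Lemma 4 with $L=\eta^2pR_{\min}/\kappa^2\ge10\ln R$. We apply it to counts and to work, for every client $i$ and every run of $\ell$ consecutive marks among the next $XR_m$ marks of each task $m$. Except with probability $4N(XR)^2e^{-L}\le1/X$, each count is within $\eta p_i(\ell+R_m)$ of $p_i\ell$, and the same holds for the work divided by $h_{m,i}$. Steps 1–4 assume this event.

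Let $\bar a_i=\sum_m(R_mp_ih_{m,i}/C_i)\,a_m$, a convex combination of the $a_m$. For $0\le s\le n\le n_1$,

$$\text{work sent to client }i\text{ in }(s,n]\ \le\ C\,[\bar a_i(n)-\bar a_i(s)+0.02].\tag{4}$$

For $n<n_0$, some client still holds an earlier request, and therefore holds every new request sent to it. At most $R_m$ of these belong to task $m$, so $p((1-\eta)a_m(n)-\eta)\le1$. Thus $a_m(n)\le B$, and in particular $n_0\le n_1$.

For $n_0\le n\le n_1$, counting the $R_m$ outstanding requests of task $m$ gives

$$\Big|\sum_jp_j\big[a(n)-a(g_j(n))\big]-1\Big|\le3\eta\tag{5}$$

for $a=a_m$. Selection is task-blind, so the weights $p_j$ are the same for all tasks. Hence (5) holds for every convex combination $a$ of the $a_m$.

*Step 2: a common clock.* Run a random walk from $n$ that moves from $x$ to $g_j(x)$ with probability $p_j$ and stops on entering $[0,n_0)$. Let $\psi(n)$ be its expected number of steps, which is finite because $g(x)<x$. Two walks that make the same choices stay ordered, so $\psi$ is nondecreasing.

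Let $H_a(n)\in[0,B]$ be the expected value of $a$ at the stopping point. Summing (5) along the walk gives $|a-H_a-\psi|\le3\eta\psi$. Since $a\le X$, we get $\psi\le2X$, and therefore

$$|a(n)-\psi(n)-H_a(n)|\le0.06\qquad(0\le n\le n_1).\tag{6}$$

In particular, $\psi(n_1)\le X+0.06$, and $a_m(n_1)\ge X-B-1$ for every $m$.

Write $H_i=H_{\bar a_i}$. This function satisfies the averaging identity of Lemma 6 and equals $\bar a_i$ on $[0,n_0)$. For $u\le v$, (6) and the monotonicity of $\psi$ give

$$H_i(v)-H_i(u)\le\bar a_i(v)-\bar a_i(u)+0.12 .$$

Summing over the pairs of a selection gives $G\le X+0.12k$. Summing over the gaps between its pairs gives $-G\le B+X+0.12k$. So Lemma 6 applies to $H_i$.

*Step 3: covering the block by busy periods.* Start from $n=n_1$ and choose $i$ with $g_i(n)=g(n)$. Let $s$ be the last index in $[n_0,n)$ with $g_i(s)=s$. If it exists, call $(s,n]$ a *link* of client $i$ and repeat from $s$.

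During $[\tau(s+1),\tau(n+1))$, client $i$ is continuously busy with requests in $(s,g(n)+1]$. By (5),

$$\bar a_i(g(n)+1)\le\bar a_i(n)-1+3\eta+1/R_{\min}.$$

With (4), (6) and $R_{\min}\ge4$, this gives

$$\tau(n+1)-\tau(s+1)\le C\big[\psi(n)-\psi(s)+H_i(n)-H_i(s)-\tfrac12\big].$$

When no such $s$ exists, the procedure stops. Client $i$ is then nonempty in all states $n_0,\dots,n$, so (4) and (6) give $\tau(n+1)-\tau(n_0)\le C[\psi(n)+B+0.08]$.

At the other end of the block, (5) gives $\bar a_j(n_1)-\bar a_j(g_j(n_1))\le(1+3\eta)/p$ for every $j$. By (4), $\Theta(n_1)-\tau(n_1+1)\le CB$. Adding these bounds, the $\psi$ terms telescope:

$$\mathrm{cost}\le C\Big[X+3B+\sum_i\ \sum_{\text{links }(s,n]\text{ of }i}\big(H_i(n)-H_i(s)-\tfrac12\big)\Big].\tag{7}$$

*Step 4: summing over links.* List the links of client $i$ in increasing order as $(s_l,t_l]$. They satisfy the hypotheses of Lemma 6, where $t_l<s_{l+1}$ because client $i$ is nonempty in state $t_l$.

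The increment of $H_i$ is at most $B$ on the first link. By Lemma 6(i), it is at most $d_l$ on link $l+1$. If $d_l<1/2$, that link's term in (7) is negative. Otherwise, Lemma 6(ii) applied to the first $l$ links gives $d_l\le56\sqrt X/(pl)$ and $l\le112\sqrt X/p$. Summing the harmonic series yields

$$\mathrm{cost}\le CX(1+c\delta_0),\qquad\text{where }\delta_0=\frac{N\ln X}{p\sqrt X}\le\frac{c\,\delta}{c_1}.$$

*Step 5: long-run rates.* Whether or not the good event holds, the cost is at most the total work of the next $XR_m$ marks of all tasks. The part sent to client $i$ has mean $XC_i$ and variance at most

$$2\kappa^2XC_i\max_mh_{m,i}\le2\kappa^2XC^2/(pR_{\min})\le X^2C^2 .$$

So the cost has $L^2$ norm at most $2NXC$. By Cauchy–Schwarz, the bad event contributes at most $2NC\sqrt X$ to its mean. Therefore

$$\mathbb E[\mathrm{cost}]\le CX(1+c\delta_0),\qquad\mathbb Ea_m(n_1)\ge X(1-c\delta_0).$$

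For large $c_1$, Lemma 5 gives the lower bound.

For the upper bound, suppose exactly $k$ blocks have been fully issued by time $t$. Then $D_m(t)\le R_m(X(k+1)+1)$. By the martingale strong law, every task $m'$ has issued at least $R_{m'}X(1-c\delta_0)k-o(k)$ requests. All but $R$ requests are complete, and the largest service time so far is $o(k)$. The law of large numbers at a client with $C_i=C$ gives $t\ge CX(1-c\delta_0)k-o(k)$. Dividing the two bounds completes the proof. ∎

#### Proof of Theorem 3

Write $T=T_{\rm sync}$. Call a pair $(m,i)$ *heavy* if $h_{m,i}>4T$, and *light* otherwise. A request inherits the type of its pair.

Let $S_1,\dots,S_R$ be the service times in a batch. Since $\mathbb E\max_kS_k\le T$, any subfamily lies entirely in $[0,2T]$ with probability at least $1/2$. Restricting to the disjoint events on which exactly one $S_k$ exceeds $2T$, we get

$$T\ge\tfrac12\sum_k\mathbb E[S_k;S_k>2T]\ge\tfrac14\sum_{(m,i)\text{ heavy}}R_mp_{m,i}h_{m,i}.\tag{8}$$

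Give a request of task $m$ the *$i$-weight* $p_{m,i}h_{m,i}$ if $(m,i)$ is light, and zero otherwise. This weight does not depend on where the request is sent, and it is at most $4\rho T/N$. The outstanding requests have total $i$-weight at most $C\le T$. Let $w_i(I)$ be the total $i$-weight of the requests in an interval $I$.

*Step 1: a good event.* Take $L=c_2\ln(\rho NR)$ for a large absolute constant $c_2$. Let $\omega=\lceil2\rho N(R+L+1)\rceil$ and $n_1=N\omega$. Let $\mathcal E_n$ be the event that the following hold for all intervals $I\subset(0,n]$ and all clients $i,j$.

- (a) Each service time in $(0,n]$ is at most $\kappa L$ times its mean $h_{m,i}$.
- (b) The light work sent to $i$ in $I$ is at most $2w_i(I)+4\kappa^2TL$.
- (c) The requests sent to $j$ in $I$ have $i$-weight at least $w_i(I)/(2\rho N)-4\rho TL/N$.
- (d) At least $|I|/(2\rho N)-L$ requests in $I$ are sent to $j$.

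Each instance of (a) fails with probability at most $2e^{-L}$. Each instance of (b)–(d) fails with probability at most $e^{-L}$, by exponential supermartingales, since the task of each request is determined by earlier marks. For (b), use Lemma 4 with $\theta=1/(4\kappa^2T)$. For (c) and (d), scale the weights into $[0,1]$ and use $\mathbb Ee^{-x\mathbf 1_A}\le e^{-x\mathbb P(A)/2}$ for $x\in[0,1]$. Thus, for large $c_2$,

$$\mathbb P(\mathcal E_{n_1}^c)\le3N^2n_1^2e^{-L}\le\frac1{2\rho Nn_1^2}.\tag{9}$$

By (d), any $\omega$ consecutive requests send more than $R$ requests to each client. So in a state $n\ge\omega$, all outstanding requests lie in $(n-\omega,n]$. On $\mathcal E_{n_1}$ this gives $n_0\le\omega$ and $a_m(n_1)\ge N$. Hence $\mathbb Ea_m(n_1)\ge N/2$.

*Step 2: the outstanding work.* Fix $n\ge n_0$ and assume $\mathcal E_n$. Order the clients by increasing $g_j(n)$. Let $i$ be the $k$-th client and $I=(g_i(n),n]$. Every request in $I$ that was sent to one of the first $k$ clients is still outstanding. Summing (c) over these clients gives

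$$k\Big[\frac{w_i(I)}{2\rho N}-\frac{4\rho TL}{N}\Big]\le T,\qquad\text{so}\qquad w_i(I)\le\frac{2\rho NT}{k}+8\rho^2TL .$$

Now (b) bounds the light work at client $i$. By (a), (8) and $p_{m,i}\ge1/(\rho N)$, the total outstanding heavy work is at most $4\kappa\rho NTL$. Summing over $k$, the total outstanding work in state $n$ is at most

$$V=30\rho^2\kappa^2NTL .$$

*Step 3: sojourn times.* Let $n>n_0$. On $\mathcal E_{n-1}$, request $n$ has conditional expected sojourn time at most $W=\rho V/N+T$.

On $\mathcal E_{n_1}$, all requests up to $n_0$ are complete by time $\Theta(0)+V$, and $\Theta(n_1)\le\tau(n_1)+V$. Between $\Theta(0)+V$ and $\tau(n_1)$, task $m$ therefore has $R_m$ outstanding requests with indices in $(n_0,n_1]$. So on $\mathcal E_{n_1}$,

$$R_m(\mathrm{cost}-2V)\le\sum_{\substack{n_0<n\le n_1\\ n\text{ of task }m}}\mathbf 1_{\mathcal E_{n-1}}\cdot(\text{sojourn time of }n).$$

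Whether $n$ contributes to this sum is determined by earlier marks. Taking expectations gives

$$\mathbb E[\mathrm{cost};\mathcal E_{n_1}]\le2V+W\,\mathbb Ea_m(n_1)\le5W\,\mathbb Ea_m(n_1).$$

Since $h_{m,i}\le\rho NT$, each service time has second moment at most $2\kappa^2\rho NT^2$. By (9) and Cauchy–Schwarz, the bad event contributes at most $\kappa T\le W\,\mathbb Ea_m(n_1)$. Lemma 5 now gives $\underline\lambda_m\ge R_m/(6W)$. ∎

### B.4 Proofs of Intermediate Lemmas

*Proof of Lemma 4.* With $x=S/(\kappa h)$ we have $\sum_{k\ge2}\mathbb Ex^k/k!\le1$, which gives both moment bounds. For $\theta=\pm\eta/(\kappa^2h)$ it follows that $\mathbb Ee^{\theta(\xi_k-p'h)}\le e^{|\theta|\eta p'h}$. Chernoff's bound completes the proof. ∎

*Proof of Lemma 5.* Let $A_k$ be the sum of $a_m(n_1)$ over the first $k$ blocks. By the strong law for martingales, $A_k\ge k-o(k)$, and these blocks are complete by time $WA_k+o(k)$. By then task $m$ has returned at least $R_mA_k$ updates. The increments of $A_k$ are bounded, so the claim follows. ∎

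*Proof of Lemma 6.* For $n>t_l$, the value $H(n)$ is a weighted average of the values $H(g_j(n))$ with $g_j(n)<n$. These points lie in $[g(t_l),n)$, so (i) follows by induction. In particular, $d_l\ge d:=d_J$ for all $l$.

For (ii), let $u_l$ minimize and $v_l$ maximize $H$ on $I_l$. Note that $I_l\subset[s_l,t_l]$. Replacing $H$ by $B-H$ if necessary, we may assume that $u_l<v_l$ for $J'\ge J/2$ indices. Keep only these indices and renumber them.

For $\beta\ge d/2$, give a selection of $k$ pairs the *value* $G(z)-\beta k$, and let $F(\beta)$ be the largest value. This is the upward truncated variation of $H$ [Łochowski, 2011]. Since $\beta\ge1/4$, the value is at most $2X-\beta k/2$. The empty selection has value $0$, so the maximum is attained, with $k\le4X/\beta$.

We claim that for $\gamma>0$ and $d/2+\gamma\le\beta\le d$,

$$F(\beta-\gamma)-2F(\beta)+F(\beta+\gamma)\ge\gamma J-12/p^2.\tag{10}$$

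*Step 1: a nearly optimal selection through every $u_l$ and $v_l$.* Take an optimal selection for $\beta$ and raise all entries below $n_0$ to $n_0$. Their contribution to the gain lies in $[-B,B]$ both before and after, because $H$ is monotone on $[0,n_0)$. So at most $2B$ is lost.

Now process $l=1,\dots,J'$ in order. If no entry exceeds $u_l$, append the pair $(u_l,v_l)$. This changes the value by $d_l-\beta\ge0$. Otherwise make two moves.

- Let $j$ be the first position with $z_j>u_l$. Of the positions $j-1$ and $j$, move the entry at the odd one to $u_l$. That position comes after the one holding $v_{l-1}$. By (i), the loss is at most $H(u_l)-H(u_{l-1})$, where we put $H(u_0)=0$.
- Let $j$ be the last position with $z_j\le v_l$. Of the positions $j$ and $j+1$, move the entry at the even one to $v_l$. That entry was at least $u_l$, so by (i) nothing is lost.

The sequence remains sorted, and points placed earlier remain in place. By (i), $H(u_l)$ is nondecreasing in $l$, so these losses sum to at most $B$. We obtain a selection $z$ in $[n_0,n_1]$ that contains every $u_l$ and $v_l$ and has value at least $F(\beta)-3B$. Let $k$ be its number of pairs.

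*Step 2: its image is nearly optimal.* Each $g_j(z)$ is a selection of $k$ pairs and has value at most $F(\beta)$. By the averaging identity, the $p_j$-weighted mean of these values equals the value of $z$. So $g_i(z)$ has value at least $F(\beta)-3B/p$.

*Step 3: an exchange.* Cut $[0,n_1]$ into segments that begin at $0,s_1,\dots,s_{J'}$. Since $g_i$ is nondecreasing, $g_i(n)\le n$ and $g_i(s_l)=s_l$, each entry of $z$ lies in the same segment as its image.

In the segment beginning at $s_l$, let $y_1\le\dots\le y_e$ be the entries of $z$, and put $y'_j=g_i(y_j)$. Two consecutive entries $y_j,y_{j+1}$ lie in $I_l$, and for them $y'_{j+1}\le g_i(t_l)\le y_j$. Take the least $j$ with $y'_{j+1}\le y_j$, and form the sequences

$$(y'_1,\dots,y'_{j+1},y_j,\dots,y_e)\qquad\text{and}\qquad(y_1,\dots,y_{j-1},y'_{j+2},\dots,y'_e).$$

The first is sorted by the choice of $j$. The second is sorted because minimality gives $y_{j-1}<y'_j\le y'_{j+2}$ whenever these entries exist. Their lengths are $e+2$ and $e-2$. Together they use every entry of $y$ and $y'$ exactly once, in a position of unchanged parity.

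Concatenate the longer sequences, using the entries of $z$ in the initial segment. Concatenate the shorter sequences, using the entries of $g_i(z)$ there. This gives selections of $k+J'$ and $k-J'$ pairs whose gains sum to $G(z)+G(g_i(z))$. Evaluating the first at $\beta-\gamma$ and the second at $\beta+\gamma$ gives

$$F(\beta-\gamma)+F(\beta+\gamma)\ge2F(\beta)-6B/p+2\gamma J',$$

which implies (10).

*Step 4: summing over penalties.* Let $\nu=\lceil p\sqrt X\rceil$, $\gamma=d/(2\nu)$ and $\beta_j=d/2+j\gamma$. Sum (10) over $\beta=\beta_1,\dots,\beta_\nu$. The left side telescopes, and $F$ is nonincreasing, so

$$\frac{dJ}{2}-\frac{12\nu}{p^2}\le F(\beta_0)-F(\beta_1)\le\gamma\cdot\frac{8X}{d}=\frac{4X}{\nu}.$$

The second inequality uses an optimal selection for $\beta_0$, which has at most $8X/d$ pairs. Since $p\sqrt X\le\nu\le2p\sqrt X$, we conclude that $dJ\le56\sqrt X/p$. ∎
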